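# Norm-Bounded Uncertainty Can Require Exponentially Many Scenarios in Robust Approximate Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many scenarios are needed, in the worst case, to certify approximate robust optimality for a convex problem with a conic constraint in $\mathbb R^m$. The constraint is affine in the uncertain parameter and satisfies Slater's condition. For boxes and ellipsoids of any dimension, $O(m/\varepsilon^2)$ scenarios suffice. We prove that spectral norm balls of matrices of unrestricted order behave very differently. A sum of $n$ maxima of $q$ terms can require $(1-O(n\varepsilon))q^n$ scenarios, and the scale $\varepsilon\approx1/n$ is sharp. For a fixed second-order or semidefinite cone, we find the exact exponent of $\varepsilon$, and it is the exponent for arbitrary symmetric convex uncertainty sets. The main tool is an interpolation theorem: every function from $\{1,\dots,q\}^n$ to $[1-c/n,1]$ is the trace norm of a sum of $n$ matrices, each depending on one coordinate. The matrices are necessarily very large, since the number of scenarios grows at most logarithmically with their order.

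**Key words:** *robust optimization, approximate optimal solutions, norm-bounded uncertainty, trace norm, sparsification*

**Mathematics Subject Classification:** *90C17, 90C25, 90C46, 46B07*

## 1 Introduction

Robust optimization [2] requires a constraint to hold for every value of an uncertain parameter. An optimality condition for such a problem consists of finitely many parameter values, called scenarios, and their multipliers. Beck and Ben-Tal [1] and Jeyakumar and Li [9] described situations in which one scenario is enough. Lee and Lee [12] treated approximate solutions, and Sun, Li, Long and Peng [20] extended this theory to conic constraints in locally convex spaces.

The conditions in [20] assume that a certain union of conjugate epigraphs is closed and convex. Convexity is a serious restriction, because different multipliers generally have different worst cases. Without it, several scenarios are needed, and the basic question is how many. The answer also limits what cutting-set methods [6, 14] can achieve.

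Let $K\subsetneq\mathbb R^m$ be a closed convex cone with nonempty interior. Let $\mathcal V=-\mathcal V$ be a nonempty compact convex subset of a finite-dimensional space $Z$. For $W\subseteq\mathcal V$, put
$$\operatorname{val}(W)=\inf\{f(x):x\in C,\ g(x,v)\in-K\ \ \forall v\in W\}.$$
We call the problem *admissible* if the following hold:

- $C$ is a closed convex subset of a locally convex space $X$, and $f:X\to\mathbb R$ is continuous and convex;
- $g(x,\cdot)$ is affine, and $g(\cdot,v)$ is continuous and $K$-convex for $v\in\mathcal V$;
- some $x_0\in C$ satisfies $g(x_0,v)\in-\operatorname{int}K$ for all $v\in\mathcal V$.

For $0<\varepsilon\le1/2$, let $s(K,\mathcal V,\varepsilon)$ be the least $k\ge1$ such that every admissible problem has a set $W\subseteq\mathcal V$ of at most $k$ scenarios with
$$\operatorname{val}(W)\ge\operatorname{val}((1-\varepsilon)\mathcal V).$$

The classical bounds on the number of scenarios grow with $\dim X$ or $\dim Z$, see [4, 24]. For boxes and ellipsoids this dependence can be removed. The approximation of zonoids by zonotopes, developed in [3, 19, 21] and recently made optimal by Reis and Rothvoss [18], gives $s=O(m/\varepsilon^2)$ (Proposition 4.5).

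We study a third standard model, the spectral norm ball
$$\mathcal V_N=\{\Delta\in\mathbb R^{N\times N}:\|\Delta\|\le1\},$$
with general affine dependence on $\Delta$. It is the matrix analogue of a box, so one might expect a similar bound. Write
$$s_{\rm sp}(K,\varepsilon)=\sup_N s(K,\mathcal V_N,\varepsilon),\qquad s_{\rm all}(K,\varepsilon)=\sup_{\mathcal V}s(K,\mathcal V,\varepsilon).$$
Throughout, $c,c'$ denote positive absolute constants whose values may change. We prove the following.

1. For the cone $K_{n,q}\subseteq\mathbb R^{nq}$ that expresses $\sum_{b=1}^n\max_{a\le q}g_{ba}\le0$, where $q\ge2$,
$$(1-c'n\varepsilon)\,q^n\le s_{\rm sp}\le s_{\rm all}\le\min\{1,2e^{-cn\varepsilon}\}\,q^n.$$
In particular, no bound polynomial in $m$ and $1/\varepsilon$ holds. Neither does any bound $\kappa(\varepsilon)m^a$ with $a$ independent of $\varepsilon$.

2. For the second-order cone in $\mathbb R^{d+1}$ with fixed $d\ge2$, both $s_{\rm sp}$ and $s_{\rm all}$ have order $\varepsilon^{-(d-1)/2}$. For the semidefinite cone of fixed order $n\ge2$, both have order $\varepsilon^{-(n-1)/2}$.

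3. For every cone, $s(K,\mathcal V_N,\varepsilon)=O(m^4\varepsilon^{-2}\log(2mN))$. The power of $\log N$ cannot be lowered.

The lower bounds are the main contribution. They rest on two interpolation theorems for trace norms, which also show that the sparsification theorem of [18] fails when scalars are replaced by matrices. Earlier vector-valued sparsification bounds [7, 10] depend on the dimension of the vectors. The impossibility results in [15, 17] concern reducing the order of the matrices, whereas ours concern the number of summands. We know of no earlier superpolynomial lower bound for the present problem.

We borrow three ideas. The first is Potechin's observation [16] that a register holding all Boolean functions allows any function to be computed in few passes over the input. The others are the clock construction of Feynman and Kitaev [11] and quantum signal processing [13]. We prove the versions that we need.

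Section 2 reduces the problem to statements about multipliers. Section 3 proves the interpolation theorems, and Section 4 derives the scenario bounds. Section 5 applies them to optimality conditions and duality.

## 2 Preliminaries

Let $K^*$ be the positive dual cone of $K$. For $e\in\operatorname{int}K$, the set $\Lambda=\{\lambda\in K^*:\langle\lambda,e\rangle=1\}$ is a compact base of $K^*$. We write $[q]=\{1,\dots,q\}$, and $\tau$ for the normalized trace. The trace norm satisfies $\|A\|_1=\max_{\Delta\in\mathcal V_N}\langle A,\Delta\rangle$.

A *trace function* is a function $\|A(\cdot)\|_1$ with $A$ affine and matrix-valued. Rectangular and complex matrices may be used: pad with zeros, and replace $A_1+iA_2$ by $\frac12\begin{pmatrix}A_1&-A_2\\A_2&A_1\end{pmatrix}$. Trace functions are convex. They include the nonnegative constants and the Euclidean norm. By taking direct sums, nonnegative combinations of trace functions are again trace functions.

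**Lemma 2.1.** *Consider an admissible problem, put $\theta=1-\varepsilon$, and suppose that $\operatorname{val}(\theta\mathcal V)>-\infty$. There are finitely many $\lambda_j\in K^*$ and $v_j\in\mathcal V$ such that the tensor*
$$\mathcal T=\sum_j\lambda_j\otimes(1,\theta v_j)\tag{2.1}$$
*has the following property. If $\mathcal T=\sum_{i=1}^k\lambda_i'\otimes(1,v_i')$ with $\lambda_i'\in K^*$ and $v_i'\in\mathcal V$, then $\operatorname{val}(\{v_1',\dots,v_k'\})\ge\operatorname{val}(\theta\mathcal V)$.*

*Proof.* Since $g$ is affine in $v$, the function $\mathcal T(x)=\sum_j\langle\lambda_j,g(x,\theta v_j)\rangle$ depends only on the tensor $\mathcal T$, and does so linearly. Let $Q$ be the compact convex hull of $\{\lambda\otimes(1,\theta v):\lambda\in\Lambda,\ v\in\mathcal V\}$. The constraint for $\theta\mathcal V$ reads $\max_{\mathcal T\in Q}\mathcal T(x)\le0$, and it holds strictly at $x_0$.

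The Lagrange multiplier theorem and the minimax theorem give a nonnegative multiple $\mathcal T$ of an element of $Q$ with $\inf_C(f+\mathcal T)=\operatorname{val}(\theta\mathcal V)$. Weak duality, applied to the second representation, gives the claim. □

So, to prove $s\le k$, it is enough to rewrite every nonzero tensor (2.1) with $k$ terms. Lower bounds come from the next lemma.

**Lemma 2.2.** *Let $\mu$ be a finitely supported probability measure on $\Lambda$. Let $\mathcal F$ be a finite family of trace functions on $\Lambda$, given by real square matrices of total order less than $N$. There is an admissible problem with uncertainty set $\mathcal V_N$, with $f$ linear and $g$ affine in $x$, such that:*

(i) *$\operatorname{val}(\theta\mathcal V_N)=-1/\theta$ for $0<\theta\le1$, and this value is attained;*

(ii) *if a set $W$ of $k$ scenarios has $\operatorname{val}(W)\ge-1/(1-\varepsilon)$, then some probability measure $\nu$ on $\Lambda$ with at most $k$ atoms satisfies*
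$$(1-\varepsilon)\int F\,d\mu\le\int F\,d\nu\qquad\text{for all }F\in\mathcal F.\tag{2.2}$$

*Proof.* Add the constant $1$ to $\mathcal F$. Write each $F$ as $\|A_F(\cdot)\|_1$ with $A_F$ linear on $\mathbb R^m$, and place the $A_F$ in disjoint diagonal blocks of $\mathbb R^{N\times N}$. For $\lambda\in\Lambda$, choose a block diagonal $\Delta_\lambda\in\mathcal V_N$ with $\langle A_F(\lambda),\Delta_\lambda\rangle=F(\lambda)$ for all $F$.

Let $C=X$ be the space of linear maps $A:\mathbb R^m\to\mathbb R^{N\times N}$, and put
$$f(A)=-\int\langle A(\lambda),\Delta_\lambda\rangle\,d\mu(\lambda),\qquad g(A,\Delta)=A^*(\Delta)-e.$$
Slater's condition holds at $A=0$. Feasibility for $\theta\mathcal V_N$ means that $\theta\|A(\lambda)\|_1\le1$ on $\Lambda$. This gives (i), with optimal solution $A_1/\theta$.

In case (ii), Lagrange duality gives $\lambda_i\in K^*$ such that
$$f(A)+\sum_{i=1}^k\langle\lambda_i,g(A,\Delta_i)\rangle\ge-1/(1-\varepsilon)\qquad\text{for all }A,$$
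where $W=\{\Delta_1,\dots,\Delta_k\}$. The linear part must vanish, and $\sum_i\langle\lambda_i,e\rangle\le1/(1-\varepsilon)$. Substituting $A=A_F$ gives $\int F\,d\mu\le\sum_i\|A_F(\lambda_i)\|_1$. In particular, the $\lambda_i$ are not all zero. For each nonzero $\lambda_i$, let $\nu$ give the point $\lambda_i/\langle\lambda_i,e\rangle$ a mass proportional to $\langle\lambda_i,e\rangle$. □

## 3 Interpolation by Trace Norms

Both theorems of this section use two devices. The first stores an arbitrary set in a commutator.

Let $G=\mathbb F_2^l$, $\Gamma=G^n$ and $E\subseteq\Gamma$. Let $\sigma_x,\sigma_z$ be the Pauli matrices, with a superscript indicating the tensor factor on which they act. On $\mathcal R=(\mathbb C^2)^{\otimes\Gamma}\otimes(\mathbb C^2)^{\otimes\Gamma}$, define
$$M_w=\Big(\prod_{u\in w+E}\sigma_x^{(u)}\Big)\otimes\sigma_z^{(w)},\qquad M'_w=\sigma_z^{(w)}\otimes I\qquad(w\in\Gamma).$$
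The $M_w$ commute with each other, and so do the $M'_w$. Moreover, $M_w$ and $M'_u$ anticommute if $w+u\in E$, and commute otherwise.

On $\mathcal H=\bigoplus_{w\in\Gamma}\mathcal R$, put $M=\bigoplus M_w$ and $M'=\bigoplus M'_w$. Let $T_z$ permute the summands by $w\mapsto w+z$. All these operators are Hermitian involutions. Since $T_zMT_z=\bigoplus_wM_{w+z}$, we have
$$(T_zMT_zM')^2=(-1)^{1_E(z)}I.\tag{3.1}$$
For $a\in G$, we write $T_{b,a}=T_z$, where $z$ has $a$ in position $b$ and zeros elsewhere.

**Lemma 3.1.** *Let $E\subseteq(G\setminus\{0\})^n$ and $\xi\in(G\setminus\{0\})^n$, and put $t_b=T_{b,\xi_b}$. The normalized trace of a word in $t_1,\dots,t_n,M,M'$ depends only on the word and on $1_E(\xi)$.*

*Proof.* For $J\subseteq[n]$, put $t_J=\prod_{b\in J}t_b$. These are translations by distinct elements of $\Gamma$. Moving the $t_b$ to the right turns the word into a product of conjugates $t_JMt_J$ and $t_JM't_J$, followed by some $t_{J_0}$. The conjugates are block diagonal, so the trace is zero if $J_0\ne\emptyset$.

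Two conjugates commute, with one exception: $t_JMt_J$ and $t_{J'}M't_{J'}$ anticommute when $\xi\in E$ and $J'=[n]\setminus J$. Hence the product reduces, with a sign determined by the word and $1_E(\xi)$, to a product of distinct conjugates. Each block of a nonempty such product is a nontrivial tensor product of Pauli matrices, and so has trace zero. □

The second device reads a product of matrices from the singular values of one matrix. Given square matrices $B_j,D_j$ of equal order, $j=1,\dots,r$, define their *ring* $R$ by
$$(R\psi)_j=B_j\psi_{j+1}-D_j\psi_j\qquad(j\text{ modulo }r).$$

**Lemma 3.2.** *Suppose that $B_j=I$ and that the $D_j$ are unitary. Each eigenvalue $e^{i\vartheta}$ of $D_r\cdots D_1$, with $|\vartheta|\le\pi$, contributes to $R$ the $r$ singular values*
$$2\Big|\sin\frac{\vartheta+2\pi j}{2r}\Big|,\qquad j=0,\dots,r-1.$$
*The smallest is $2\sin(|\vartheta|/2r)$, and the others are at least $2/r$. Their sum is $2\cos\frac{\pi-|\vartheta|}{2r}\big/\sin\frac{\pi}{2r}$.*

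*Proof.* Up to a permutation of rows, $R=I-U$, where $(U\psi)_{j+1}=D_j\psi_j$. The matrix $U$ is unitary, and its eigenvalues are the $r$-th roots of those of $D_r\cdots D_1$. The rest is elementary trigonometry. □

**Theorem 3.3.** *Let $n\ge1$, $q\ge2$ and $\gamma=10^{-7}/n$. For every $\varphi:[q]^n\to[1-\gamma,1]$ there are real square matrices $A_{ba}$ such that*
$$\Big\|\sum_{b=1}^nA_{b,\xi_b}\Big\|_1=\varphi(\xi)\qquad\text{for all }\xi\in[q]^n.$$
*If $\varphi$ takes only the values $1-\gamma$ and $1$, the order of the matrices can be at most $2^{c'2^{ln}}$, where $l=\lceil\log_2(q+1)\rceil$.*

*Proof.* By convex combinations, it suffices to treat two-valued $\varphi$. Identify $[q]$ with a subset of $G\setminus\{0\}$, and fix $E\subseteq[q]^n$. We use the sign $+$ for $\xi\notin E$, and $-$ for $\xi\in E$.

Put $S=\sum_bt_b$. Then $\tau(S^2)=n$ and $e^{i\pi S/2}=i^nT_\xi$. So (3.1) gives
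$$(e^{i\pi S/2}Me^{i\pi S/2}M')^2=\pm I.\tag{3.2}$$
The point of the proof is to approximate $e^{i\pi S/2}$ with only $O(\sqrt n)$ factors.

*Step 1: the ring.* Let $L=\lceil80\sqrt n\rceil$, and factor
$$e_L(\zeta)=\sum_{j=0}^L\frac{\zeta^j}{j!}=\prod_{j=1}^L(1-\zeta/\zeta_j).$$
For $|\zeta|\le L/5$,
$$|e_L(\zeta)e^{-\zeta}-1|\le e^{2|\zeta|}\frac{|\zeta|^{L+1}}{(L+1)!}\le\Big(\frac{e^{7/5}}5\Big)^L\le0.82^L.\tag{3.3}$$
In particular, $|\zeta_j|>L/5$ for all $j$.

Put $Q_j=I-i\pi S/(4\zeta_j)$. Form a ring $R$ from the following pairs $(B,D)$, in order: $(I,M')$; the $L$ pairs $(Q_j^*,Q_j)$; $(I,M)$; the same $L$ pairs again; and then this whole list a second time. Its length is $r=4(L+1)\le328\sqrt n$, and $R$ is affine in $S$.

Let $\mathfrak n_R(t)$ be the number of singular values of $R$ that are at most $t$, divided by $\dim\mathcal H$. The singular value distribution is determined by the traces of the powers of $R^*R$. By Lemma 3.1, the function $\mathfrak n_R=\mathfrak n_R^\pm$ therefore depends only on $n$ and the sign.

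*Step 2: a truncated ring.* Let $\Pi$ be the spectral projection of $S$ for $[-L/8,L/8]$. By Chebyshev's inequality,
$$p:=\tau(I-\Pi)\le64n/L^2\le0.01.$$
Let $\tilde R$ be the ring obtained by replacing $S$ with $\tilde S=S\Pi$. The matrices $\tilde Q_j$ are normal and have singular values in $[1/2,3/2]$. Thus $\tilde R=\operatorname{diag}(\tilde B_j)R_0$, where $R_0$ is a ring as in Lemma 3.2. Its product of unitaries is $(UMUM')^2$, with
$$U=e_L(i\pi\tilde S/4)\,e_L(-i\pi\tilde S/4)^{-1}.$$

By (3.3), $\|U-e^{i\pi\tilde S/2}\|\le4\cdot0.82^L$. Also, $e^{i\pi\tilde S/2}-e^{i\pi S/2}$ has rank at most $p\dim\mathcal H$. By (3.2), $(UMUM')^2$ differs from $\pm I$ by a matrix of norm at most $0.01$ plus a matrix of rank at most $4p\dim\mathcal H$. So all but a fraction $4p$ of its eigenvalues lie within $0.01$ of $\pm1$.

For the sign $+$, each such eigenvalue gives $R_0$ a singular value at most $0.02/r$. For the sign $-$, it gives only singular values at least $1.9/r$. Each remaining eigenvalue gives at most one singular value below $2/r$. Hence, for $0.1/r\le t\le0.9/r$,
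$$\mathfrak n^+_{\tilde R}(t)\ge1-4p,\qquad\mathfrak n^-_{\tilde R}(t)\le4p.\tag{3.4}$$

*Step 3: removing the truncation.* In both rings, replace $M$ by $\Pi M\Pi$ and $M'$ by $\Pi M'\Pi$. Each ring changes by rank at most $8p\dim\mathcal H$, so each counting function changes by at most $8p$.

The modified rings split along $\Pi$ and $I-\Pi$, and their parts on the range of $\Pi$ coincide. Their other parts involve only $S$, whose spectral distribution does not depend on the sign. Therefore $\mathfrak n_R-\mathfrak n_{\tilde R}$ is within $16p$ of a function that does not depend on the sign. Together with (3.4), this gives
$$\mathfrak n_R^+(t)-\mathfrak n_R^-(t)\ge1-40p\ge0.6\qquad(0.1/r\le t\le0.9/r).\tag{3.5}$$

*Step 4: the trace function.* With $\sigma$ running over the singular values of $R$, put
$$\Phi_t=\frac1{2\dim\mathcal H}\left\|\begin{pmatrix}tI&R\\R^*&tI\end{pmatrix}\right\|_1=\frac1{\dim\mathcal H}\sum_\sigma\max\{\sigma,t\}.$$
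This has the form $\|\sum_bA_{b,\xi_b}\|_1$, with the constant term absorbed into the summand $b=1$. It takes only two values $\Phi_t^\pm$, and its derivative in $t$ is $\mathfrak n_R(t)$ almost everywhere. Integrating (3.5), we find $t\in\{0.1/r,0.9/r\}$ with $|\Phi_t^+-\Phi_t^-|\ge0.24/r$.

Since $\tau(|Q_j|)\le1+5\pi\sqrt n/(4L)\le1.05$, we have $\Phi_t^\pm\le2.1r+rt\le3r$. Dividing by the larger of the two values gives the values $1$ and $1-\gamma'$, where $\gamma'\ge0.08/r^2\ge\gamma$. By choosing $E$, or its complement, we can put the smaller value on any prescribed set. A convex combination with the constant $1$ changes $\gamma'$ to $\gamma$. The bound on the order follows from $\dim\mathcal H=|\Gamma|4^{|\Gamma|}$. □

**Remark 3.4.** (i) The order $1/n$ is optimal, even if the trace norm is replaced by an arbitrary norm. Let $q=2$ and $A(\xi)=\sum_bA_{b,\xi_b}$. Let $\xi^b$ be $\xi$ with coordinate $b$ changed, and let $\bar\xi$ be $\xi$ with all coordinates changed. Then $(n-1)A(\xi)=\sum_bA(\xi^b)-A(\bar\xi)$. Prescribing the value $1$ at $\xi$ and $1-\gamma$ elsewhere forces $\gamma\le2/(n+1)$.

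(ii) Suppose that weights $w_\xi\ge0$ satisfy
$$\sum_\xi w_\xi\|A(\xi)\|_1=(1\pm\varepsilon)\,q^{-n}\sum_\xi\|A(\xi)\|_1$$
for all matrices $A_{ba}$. Testing with $\varphi=1$ and $\varphi=1-\gamma1_{\operatorname{supp}w}$ shows that at least $(1-2\varepsilon/\gamma)q^n$ weights are nonzero. For scalars, $O(nq/\varepsilon^2)$ nonzero weights suffice [18].

We next prove a counterpart on the unit sphere $\mathbb S^{d-1}$.

**Theorem 3.5.** *Let $d\ge2$ and $0<\delta\le1$. There are $\kappa\in[c\delta^2/d^7,1]$ and a finite family of trace functions $F$ on $\mathbb R^d$, each with $1-\kappa\le F\le1$ on $\mathbb S^{d-1}$, with the following property. For every nonempty $\Omega\subseteq\mathbb S^{d-1}$, some member of the family satisfies*
$$F\le1-0.9\kappa\ \text{ on }\Omega,\qquad F(y)\ge1-0.1\kappa\ \text{ if }|y|=1\text{ and }\operatorname{dist}(y,\Omega)>\delta.$$

*Proof.* Put $h=\delta/\sqrt d$ and $J=100d$. For $u\in\{0,\dots,J-1\}$, cut $\mathbb R$ into half-open intervals at the points of $h(\mathbb Z+u/J)$. Label the intervals that meet $[-1,1]$ by distinct elements of a sufficiently large $G$, and let $a_u(t)$ be the label of $t$. The products of these intervals are cells of diameter $\delta$, labelled by elements of $\Gamma=G^d$. Let $E_u$ be the set of labels of the cells that miss $\Omega$, and construct $M,M'$ from $E_u$.

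Call $u$ *good* for $y\in\mathbb S^{d-1}$ if every coordinate of $y$ is at distance at least $h/2J$ from the cut points. Each coordinate excludes at most one $u$. So at least 99% of the values of $u$ are good for $y$.

*Step 1: approximating a character.* Fix $u$ and a character $\chi:G\to\{\pm1\}$. The Jackson kernel of degree at most $D$ is a nonnegative trigonometric polynomial of mass one and second moment $O(D^{-2})$, see [5, Chapter 7]. Convolve it with $\phi\mapsto\chi(a_u(\cos\phi))$. We obtain a real trigonometric polynomial $P$ with $|P|\le1$.

If $\cos\phi$ is at distance at least $h/2J$ from the cut points, Chebyshev's inequality gives
$$|P(\phi)-\chi(a_u(\cos\phi))|\le c'(J/hD)^2.$$
By the Fejér–Riesz theorem, $1-P^2=|Q|^2$ for a complex trigonometric polynomial $Q$ of degree at most $D$. The matrix
$$U_\chi(e^{i\phi})=\begin{pmatrix}P&-\bar Q\\Q&P\end{pmatrix}$$
is unitary, and $\|U_\chi-\sigma I\|^2=2-2\sigma P$ for $\sigma=\pm1$. So, for a suitable $D=O(d^{5/2}/\delta)$ and all such $\phi$,
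$$\|U_\chi(e^{i\phi})-\chi(a_u(\cos\phi))I\|\le1/(400d).\tag{3.6}$$

*Step 2: factorization.* Suppose that $V(\zeta)=\sum_{j=0}^kV_j\zeta^j$ is unitary for $|\zeta|=1$, with $k\ge1$. Then $V_0^*V_k=0$. If $\Pi$ is the orthogonal projection onto the range of $V_k$, it follows that $(I-\Pi+\zeta^{-1}\Pi)V(\zeta)$ is a polynomial of degree at most $k-1$.

Apply this repeatedly to $\zeta^DU_\chi(\zeta)$. We find that $U_\chi$ is a product of $2D$ factors affine in $\zeta$, followed by $D$ factors $\zeta^{-1}I$. All the factors are unitary for $|\zeta|=1$.

*Step 3: translation by the label.* Take anticommuting Hermitian involutions $\omega_1,\dots,\omega_d$, and put $Y_b=\omega_b\sum_iy_i\omega_i$. For $|y|=1$, the matrix $Y_b$ is unitary and $Y_b+Y_b^*=2y_bI$. So its eigenvalues are of the form $e^{i\phi}$ with $\cos\phi=y_b$. Both $Y_b$ and $Y_b^*$ are linear in $y$.

Let $\Pi_{b,\chi}$ be the projection onto the subspace of $\mathcal H$ on which $T_{b,a}=\chi(a)I$ for all $a\in G$. By Step 2,
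$$\sum_\chi\Pi_{b,\chi}\otimes U_\chi(Y_b)$$
is a product of $3D$ matrices that are affine in $y$ and unitary on the sphere. If $u$ is good for $y$, then by (3.6) this product is within $1/(400d)$ of $T_{b,a_u(y_b)}\otimes I$. The product $U(y)$ of these matrices over $b$ is then within $1/400$ of $T_z\otimes I$, where $z$ labels the cell of $y$.

Consequently, $(U(y)MU(y)M')^2$ is a product of $r=12dD+4$ matrices that are affine in $y$ and unitary on the sphere. Here $M$ and $M'$ act as the identity on the new tensor factors. By (3.1), for good $u$ the product is within $0.01$ of $I$ if $y\in\Omega$. It is within $0.01$ of $-I$ if $\operatorname{dist}(y,\Omega)>\delta$.

*Step 4: the trace function.* By Lemma 3.2, a fixed multiple $F_u$ of the trace norm of the corresponding ring equals, on the sphere, the mean of $\cos\frac{\pi-|\vartheta|}{2r}$ over the eigenvalues $e^{i\vartheta}$ of this product. Put $\kappa=1-\cos(\pi/2r)$, so that $\kappa\ge r^{-2}\ge c\delta^2/d^7$. We have
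$$t^2\kappa\le1-\cos(t\pi/2r)\le t\kappa\qquad(0\le t\le1).$$
Thus $0\le1-F_u\le\kappa$ on the sphere. For good $u$, we get $1-F_u(y)\ge0.99\kappa$ in the first case of Step 3, and $1-F_u(y)\le0.01\kappa$ in the second.

The average of the $F_u$ has the required properties. It depends on $\Omega$ only through the sets $E_u$, so only finitely many functions occur. □

## 4 The Number of Scenarios

Our first upper bounds transfer the shrinking of $\mathcal V$ to the multipliers. Put $\eta=\varepsilon/(2-\varepsilon)$, so that $\varepsilon/2\le\eta\le1/3$.

**Lemma 4.1.** *In (2.1), let $\bar\lambda=\sum_j\lambda_j$, and let $e\in K$ satisfy $\langle\bar\lambda,e\rangle=1$. Suppose that all the vectors*
$$\hat\lambda_j=(1-\eta)\lambda_j+\eta\langle\lambda_j,e\rangle\bar\lambda$$
*lie in the cone generated by $k$ elements of $K^*$. Then $\mathcal T$ has a representation with $k$ terms as in Lemma 2.1.*

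*Proof.* Put $\bar v=\sum_j\langle\lambda_j,e\rangle v_j\in\mathcal V$. Direct expansion gives
$$\mathcal T=(1-\varepsilon/2)\sum_j\hat\lambda_j\otimes(1,v_j)+(\varepsilon/2)\,\bar\lambda\otimes(1,-\bar v).$$
Expand the $\hat\lambda_j$ and $\bar\lambda=\sum_j\hat\lambda_j$ in the $k$ generators. Then merge the terms with the same generator, using the convexity of $\mathcal V$. □

Let $K_{n,q}=\{y\in\mathbb R^{n\times q}:\sum_b\min_ay_{ba}\ge0\}$. Its dual cone has as a base the set $\Lambda$ of row-stochastic matrices. The vertices of $\Lambda$ are the matrices $\lambda^\xi$, $\xi\in[q]^n$, with ones in the positions $(b,\xi_b)$.

**Theorem 4.2.** *For $n\ge1$, $q\ge2$ and $0<\varepsilon\le1/2$,*
$$(1-c'n\varepsilon)\,q^n\le s_{\rm sp}(K_{n,q},\varepsilon)\le s_{\rm all}(K_{n,q},\varepsilon)\le\min\{1,2e^{-cn\varepsilon}\}\,q^n.$$
*The lower bound already holds for $\mathcal V_N$ whenever $\log N\ge c'2^{ln}$, where $l=\lceil\log_2(q+1)\rceil$.*

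*Proof.* *Lower bound.* Theorem 3.3 gives, for each $E\subseteq[q]^n$, a trace function $F_E$ on $\Lambda$ with $F_E(\lambda^\xi)=1-\gamma1_E(\xi)$. By convexity, $F_E\le1$ on $\Lambda$. Apply Lemma 2.2 to the uniform measure $\mu$ on the vertices, with the family consisting of all the $F_E$ and
$$F_*(\lambda)=\frac1n\sum_b|\lambda_b|,$$
where $|\lambda_b|$ is the Euclidean norm of row $b$. The total order has logarithm $O(2^{ln})$. Let $\nu$ have at most $k$ atoms and satisfy (2.2).

For $\lambda\in\Lambda$, let $\xi(\lambda)_b$ be the position of a largest entry in row $b$. Put $t(\lambda)=\max_b(1-\lambda_{b,\xi(\lambda)_b})$. Then
$$\lambda\in(1-t(\lambda))\lambda^{\xi(\lambda)}+t(\lambda)\Lambda.$$
Since $|\lambda_b|\le(\max_a\lambda_{ba})^{1/2}$, we have $F_*\le1-t/2n$. So (2.2) gives $\int t\,d\nu\le2n\varepsilon$.

Now take $E=\{\xi(\lambda):\lambda\in\operatorname{supp}\nu\}$. By convexity, $F_E\le1-\gamma+\gamma t$ on $\operatorname{supp}\nu$. Applying (2.2) again,
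$$(1-\varepsilon)(1-\gamma k/q^n)\le1-\gamma+2n\varepsilon\gamma.$$
Hence $k/q^n\ge1-2n\varepsilon-\varepsilon/\gamma$, as required.

*Upper bound.* We may split the multipliers in (2.1) into multiples of vertices. By Lemma 4.1, it suffices to find, for each $\pi\in\Lambda$, a small set of vertices whose convex hull contains all the points $(1-\eta)\lambda^\xi+\eta\pi$. The set of all vertices gives the bound $q^n$.

For the other bound, put $j=\lceil100/\eta\rceil\ge300$, and first suppose that $n=j$. Colour $a\in[q]$ by its parity $o(a)\in\{0,1\}$, and put $u_b=\sum_ao(a)\pi_{ba}$. Call $\xi$ *bad* if $\sum_b|u_b-o(\xi_b)|<1/\eta$. For a uniformly random $\xi$, the terms of this sum are independent, and each is at least $1/2$ with probability at least $1/3$. By Chebyshev's inequality, at most 1% of the $\xi$ are bad.

Select the vertices with even colour sum, the bad vertices, and at most $jq$ vertices whose convex hull contains $\pi$. This selects at most $\frac23q^j$ vertices. For bad $\xi$, their convex hull clearly contains $p=(1-\eta)\lambda^\xi+\eta\pi$.

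If $\xi$ is not bad, the vector $(1-\eta)o(\xi)+\eta u$ has $\ell_1$-distance at least $1$ from every point of $\{0,1\}^j$. By Jeroslow's theorem [8], the convex hull of the even points of $\{0,1\}^j$ consists of the points of $[0,1]^j$ at $\ell_1$-distance at least $1$ from all odd points. So our vector is the mean of a random even colour vector. Given these colours, draw each symbol from the corresponding row of $p$, conditioned on its colour. This gives a random selected vertex with mean $p$.

For general $n$, use this selection on $\lfloor n/j\rfloor$ disjoint groups of rows, and keep all symbols in the remaining rows. The product selection has at most $(2/3)^{\lfloor n/j\rfloor}q^n\le2e^{-cn\varepsilon}q^n$ vertices. □

Taking $n=\lfloor c/\varepsilon\rfloor\ge1$, we obtain cones of dimension $m=nq$ that need at least $\frac12(m/n)^n$ scenarios. With $q=2$, this is exponential in $m$ at accuracy $\varepsilon=c/m$.

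**Theorem 4.3.** *Let $d\ge2$ and $0<\delta\le1$. Suppose that a base of $K^*$ is affinely isomorphic to a subset of the unit ball of $\mathbb R^d$. Suppose also that this subset contains a finite set $\Sigma$ of unit vectors with mutual distances greater than $2\delta$. Then $s_{\rm sp}(K,\varepsilon)\ge|\Sigma|/2$ for $\varepsilon\le c\delta^2/d^7$.*

*Proof.* Apply Lemma 2.2 to the uniform measure $\mu$ on $\Sigma$, with the Euclidean norm and the family from Theorem 3.5. Let $\nu$ have at most $k$ atoms and satisfy (2.2). Then $\int|y|\,d\nu\ge1-\varepsilon$.

Let $\Omega$ consist of the radial projections of the nonzero atoms onto the sphere, and choose $F$ for this $\Omega$. Convexity gives $F(0)\le1$, and hence $F(y)\le1-0.9\kappa|y|$ at every atom. At most $k$ points of $\Sigma$ are within distance $\delta$ of $\Omega$. So (2.2) yields
$$(1-\varepsilon)(1-0.1\kappa-\kappa k/|\Sigma|)\le1-0.9\kappa(1-\varepsilon).$$
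Thus $k/|\Sigma|\ge0.8-0.9\varepsilon-\varepsilon/\kappa$. This is at least $1/2$ if $\varepsilon\le\kappa/10$. □

**Theorem 4.4.** *Let $0<\varepsilon\le1/2$. For the second-order cone in $\mathbb R^{d+1}$, $d\ge2$,*
$$\Big(\frac c{d^7\varepsilon}\Big)^{(d-1)/2}\le s_{\rm sp}\le s_{\rm all}\le\Big(\frac{c'}\varepsilon\Big)^{(d-1)/2}.$$
*For the cone of real positive semidefinite matrices of order $n\ge2$,*
$$\Big(\frac c{n^{14}\varepsilon}\Big)^{(n-1)/2}\le s_{\rm sp}\le s_{\rm all}\le\Big(\frac{c'n}\varepsilon\Big)^{(n-1)/2}.$$

*Proof.* For $0<\delta\le1$, the sphere $\mathbb S^{d-1}$ has a $\delta$-net of at most $(c'/\delta)^{d-1}$ points. It also has at least $(c/\delta)^{d-1}$ points with mutual distances greater than $2\delta$, even when antipodal points are identified.

The dual of the second-order cone has the unit ball as a base. The dual of the semidefinite cone has the matrices of trace one as a base. This base lies in a ball of radius less than $1$ and dimension less than $n^2$, centred at $I/n$. The matrices $ww^T$ with $|w|=1$ lie on the boundary of this ball, and $\|ww^T-w'w'^T\|_F\ge\min_\pm|w\pm w'|$. Theorem 4.3 now gives both lower bounds. They are trivial when the required $\delta$ exceeds $1$.

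For the upper bounds we use Lemma 4.1. In the second-order case, if $\bar\lambda$ is on the boundary, all the $\lambda_j$ lie on one ray. Otherwise, an automorphism of the cone makes $\bar\lambda=e=(1,0)$. The $\hat\lambda_j$ then lie in the cone over the ball of radius $1-\eta$. This ball is contained in the convex hull of any $\sqrt\varepsilon$-net of the sphere.

In the semidefinite case, restrict to the range of $\bar\lambda$, of dimension $p\le n$. By a congruence, assume that $\bar\lambda=I/p$ and $e=I$. Take a $\sqrt{\eta/p}$-net of $\mathbb S^{p-1}$. If a symmetric matrix $B$ has trace zero and largest eigenvalue $1$, its eigenvalues are at least $-(p-1)$. A net point $w$ closest to a top eigenvector therefore satisfies $\langle Bw,w\rangle\ge1-\eta$. By separation, the convex hull of the matrices $ww^T$ contains $(1-\eta)\lambda+\eta I/p$ for every positive semidefinite $\lambda$ of trace one. □

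For comparison, recall that $\mathcal V$ is a *zonoid* if its support function has the form $h(u)=\int|\langle u,\omega\rangle|\,d\rho(\omega)$ for a positive measure $\rho$. Boxes and ellipsoids are zonoids.

**Proposition 4.5.** *If $\mathcal V$ is a zonoid, then $s(K,\mathcal V,\varepsilon)\le c'm/\varepsilon^2$.*

*Proof.* By [18, Theorem 1], after rescaling, there are weights $w_j\ge0$, at most $c'm/\varepsilon^2$ of them nonzero, such that
$$\theta\sum_j|\langle y,\lambda_j\rangle|\le\sum_jw_j|\langle y,\lambda_j\rangle|\le\sum_j|\langle y,\lambda_j\rangle|\qquad(y\in\mathbb R^m).$$
Taking $y\in K$ shows that $\lambda_0=\sum_j(1-w_j)\lambda_j$ lies in $K^*$. Integrating the left inequality gives $\theta\sum_jh(A\lambda_j)\le\sum_jw_jh(A\lambda_j)$ for every linear $A:\mathbb R^m\to Z^*$. By separation, $\theta\sum_j\lambda_j\otimes v_j=\sum_jw_j\lambda_j\otimes v_j'$ for some $v_j'\in\mathcal V$. Hence
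$$\mathcal T=\lambda_0\otimes(1,0)+\sum_jw_j\lambda_j\otimes(1,v_j').\qquad\square$$

**Proposition 4.6.** *For every $K$ and $N$, $s(K,\mathcal V_N,\varepsilon)\le c'm^4\varepsilon^{-2}\log(2mN)$.*

*Proof.* We may assume that the $\lambda_j$ in (2.1) are nonzero and span $\mathbb R^m$. Take an Auerbach basis $(y_i)$ for the norm $\sum_j|\langle y,\lambda_j\rangle|$, with dual basis $(z_i)$. Each $z_i$ is a combination of the $\lambda_j$ with coefficients in $[-1,1]$. So $\bar\lambda\pm z_i\in K^*$, where $\bar\lambda=\sum_j\lambda_j$.

Sample $k$ indices independently with probabilities $p_j=\frac1m\sum_i|\langle y_i,\lambda_j\rangle|$. Let $w_j$ be the number of occurrences of $j$, divided by $kp_j$. Put
$$(\alpha_i,\Delta_i)=\sum_j(1-w_j)\langle y_i,\lambda_j\rangle(1,v_j).$$
Each component is an average of $k$ independent centred terms of norm at most $2m$. By the matrix Hoeffding inequality [22], its norm exceeds $\beta$ with probability at most $2N\exp(-ck\beta^2/m^2)$.

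For $k=O(m^4\varepsilon^{-2}\log(2mN))$, some sample therefore has $|\alpha_i|,\|\Delta_i\|\le\varepsilon/2m$ for all $i$. Then
$$\mathcal T=\theta\sum_jw_j\lambda_j\otimes(1,v_j)+\sum_{i=1}^m\sum_\pm\frac{\bar\lambda\pm z_i}2\otimes\Big(\frac\varepsilon m\pm\theta\alpha_i,\ \pm\theta\Delta_i\Big).$$
After normalizing the second factors, this is a representation with at most $k+2m$ terms. □

**Remark 4.7.** In Theorem 4.2, let $q+1$ be a power of two with $n\le q\le2n$, and let $\varepsilon=c/n$. Then $2^{ln}\le3q^n$, so we can take $\log N=O(q^n)$, while $s\ge q^n/2$ and $m/\varepsilon=O(n^3)$. Hence $\log N$ in Proposition 4.6 cannot be replaced by $(\log N)^a$ with $a<1$, whatever polynomial in $m/\varepsilon$ multiplies it.

## 5 Applications to Optimality Conditions and Duality

Let $\bar x$ be robust feasible and let $\alpha\ge0$. The $k$-scenario form of the conditions in [20, Theorem 3.9] asks for $v_i\in\mathcal V$, $\lambda_i\in K^*$ and $\varepsilon_0,\dots,\varepsilon_{k+1}\ge0$ with
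$$0\in\partial_{\varepsilon_0}f(\bar x)+\sum_{i=1}^k\partial_{\varepsilon_i}\big((\lambda_ig)(\cdot,v_i)\big)(\bar x)+\partial_{\varepsilon_{k+1}}\delta_C(\bar x),\tag{5.1}$$
$$\sum_{i=0}^{k+1}\varepsilon_i-\alpha=\sum_{i=1}^k(\lambda_ig)(\bar x,v_i).\tag{5.2}$$
Here $\lambda g=\langle\lambda,g\rangle$, $\delta_C$ is the indicator function of $C$, and $\partial_\varepsilon$ is the $\varepsilon$-subdifferential.

**Proposition 5.1.** *For an admissible problem and given $v_1,\dots,v_k$, conditions (5.1) and (5.2) can be satisfied if and only if $\operatorname{val}(\{v_1,\dots,v_k\})\ge f(\bar x)-\alpha$.*

*Proof.* If the conditions hold, adding the subgradient inequalities gives
$$f(x)+\sum_i(\lambda_ig)(x,v_i)\ge f(\bar x)-\alpha\qquad\text{for all }x\in C.$$
This implies the bound on the value.

Conversely, the bound on the value and Slater's condition give multipliers for which the displayed inequality holds. Then $\bar x$ minimizes its left side over $C$ within $\alpha+\sum_i(\lambda_ig)(\bar x,v_i)$. The sum rule for $\varepsilon$-subdifferentials of continuous convex functions and $\delta_C$, see [23, Section 2.8], gives (5.1) and (5.2). □

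**Corollary 5.2.** (i) *Consider an admissible problem in which $\mathcal V$ is a zonoid. If $\bar x$ is robust feasible and $f(\bar x)\le\operatorname{val}((1-\varepsilon)\mathcal V)+\alpha$, then (5.1) and (5.2) hold with $k=O(m/\varepsilon^2)$.*

(ii) *For $n\ge1$ and $q\ge2$, there is an admissible problem with cone $K_{n,q}$, uncertainty set $\mathcal V_N$ for some $N$, and optimal value $-1$, with the following property. For every $0<\varepsilon\le1/2$ and every robust optimal solution $\bar x$, conditions (5.1) and (5.2) with $\alpha=\varepsilon$ require $k\ge(1-c'n\varepsilon)q^n$.*

*Proof.* Part (i) follows from Propositions 4.5 and 5.1. For (ii), use the problem from the proof of Theorem 4.2, and note that $-1-\varepsilon\ge-1/(1-\varepsilon)$. □

The same argument transfers the lower bounds of Theorem 4.4, with a problem that depends on $\varepsilon$. In all these problems, any set $W$ with fewer scenarios than the stated lower bound has $\operatorname{val}(W)<-1-\varepsilon$. By weak duality, a Wolfe or Mond–Weir dual built on such a set, with exact subdifferentials, has a duality gap greater than $\varepsilon$. Likewise, a cutting-set method must collect at least that many scenarios before its relaxation is accurate to within $\varepsilon$, however it selects them.

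## 6 Conclusions

For affine uncertainty and under Slater's condition, boxes and ellipsoids admit approximate optimality certificates of size linear in the dimension of the cone. Spectral norm balls of unrestricted order do not. They match the worst symmetric convex uncertainty sets in two respects: the accuracy at which a sum of maxima needs almost all its pieces, and the exponent of $\varepsilon$ for each fixed second-order or semidefinite cone. For matrices of moderate order, Proposition 4.6 shows that polynomially many scenarios still suffice.

Two questions remain open. We have not determined the correct dependence on $d$ and $n$ in Theorem 4.4. Nor do we know whether, for each fixed $\varepsilon$, the largest value of $s_{\rm sp}(K,\varepsilon)$ over cones in $\mathbb R^m$ is polynomial in $m$. If it is, Theorem 4.2 shows that the degree is at least $\lfloor c/\varepsilon\rfloor$.

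## References

[1] A. Beck and A. Ben-Tal, Duality in robust optimization: primal worst equals dual best, *Oper. Res. Lett.* 37 (2009) 1–6.

[2] A. Ben-Tal, L. El Ghaoui and A. Nemirovski, *Robust Optimization*, Princeton University Press, 2009.

[3] J. Bourgain, J. Lindenstrauss and V. Milman, Approximation of zonoids by zonotopes, *Acta Math.* 162 (1989) 73–141.

[4] G. Calafiore and M.C. Campi, Uncertain convex programs: randomized solutions and confidence levels, *Math. Program.* 102 (2005) 25–46.

[5] R.A. DeVore and G.G. Lorentz, *Constructive Approximation*, Springer, 1993.

[6] B.L. Gorissen and D. den Hertog, Robust counterparts of inequalities containing sums of maxima of linear functions, *European J. Oper. Res.* 227 (2013) 30–43.

[7] A. Jambulapati, J.R. Lee, Y.P. Liu and A. Sidford, Sparsifying sums of norms, arXiv:2305.09049.

[8] R.G. Jeroslow, On defining sets of vertices of the hypercube by linear inequalities, *Discrete Math.* 11 (1975) 119–124.

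[9] V. Jeyakumar and G.Y. Li, Strong duality in robust convex programming: complete characterizations, *SIAM J. Optim.* 20 (2010) 3384–3407.

[10] M. Junge, T. Oikhberg and C. Palazuelos, Reducing the number of questions in nonlocal games, *J. Math. Phys.* 57 (2016) 102203.

[11] A.Yu. Kitaev, A.H. Shen and M.N. Vyalyi, *Classical and Quantum Computation*, American Mathematical Society, 2002.

[12] J.H. Lee and G.M. Lee, On ε-solutions for convex optimization problems with uncertainty data, *Positivity* 16 (2012) 509–526.

[13] G.H. Low and I.L. Chuang, Optimal Hamiltonian simulation by quantum signal processing, *Phys. Rev. Lett.* 118 (2017) 010501.

[14] A. Mutapcic and S. Boyd, Cutting-set methods for robust convex optimization with pessimizing oracles, *Optim. Methods Softw.* 24 (2009) 381–406.

[15] A. Naor, G. Pisier and G. Schechtman, Impossibility of dimension reduction in the nuclear norm, arXiv:1710.08896.

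[16] A. Potechin, A note on amortized branching program complexity, arXiv:1611.06632.

[17] O. Regev and T. Vidick, Bounds on dimension reduction in the nuclear norm, arXiv:1901.09480.

[18] V. Reis and T. Rothvoss, Linear-size $\ell_1$ sparsifiers, arXiv:2606.28147.

[19] G. Schechtman, More on embedding subspaces of $L_p$ in $\ell_r^n$, *Compositio Math.* 61 (1987) 159–169.

[20] X.K. Sun, X.B. Li, X.J. Long and Z.Y. Peng, On robust approximate optimal solutions for uncertain convex optimization and applications to multi-objective optimization, *Pac. J. Optim.* 13 (2017) 621–643.

[21] M. Talagrand, Embedding subspaces of $L_1$ into $\ell_1^N$, *Proc. Amer. Math. Soc.* 108 (1990) 363–369.

[22] J.A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012) 389–434.

[23] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.

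[24] X. Zhang, S. Grammatico, G. Schildbach, P. Goulart and J. Lygeros, On the sample size of random convex programs with structured dependence on the uncertainty, *Automatica* 60 (2015) 182–188.
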